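# Functional limit laws for quantile increments: optimal smoothness and arbitrary sets of locations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Viallon proved an almost sure, uniform-in-bandwidth functional law for the increments of the normed quantile process, assuming a differentiable density and a constraint linking the smallest and largest bandwidths. We remove that constraint, replace differentiability by a modulus of continuity slightly weaker than the Hölder condition of order 1/2, and let the location of the increments range over an arbitrary set. The resulting law holds on all compact subsets of $(0,1)$ if and only if the quantile density has local modulus $o(\sqrt{h\log(1/h)/\log\log(1/h)})$. We also obtain a necessary and sufficient condition for convergence in probability. At the critical smoothness we determine the limit set for small bandwidths, which need not be a Strassen ball.

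## 1. Introduction

### 1.1. Motivations

Following the work of Stute [12] on oscillation moduli, Deheuvels and Mason [6] showed that the normalized increments of the uniform empirical and quantile processes converge almost surely, as sets, to the Strassen ball. Berthet [1], [2] obtained rates for a single bandwidth sequence. Data-driven smoothing calls for laws that hold simultaneously over a range of bandwidths. Varron [13] proved such a law for the empirical process. Viallon [14, Theorem 1.1] proved one for the normed quantile process, under the Csörgő–Révész conditions and an extra restriction on the range, which he expected to be superfluous [14, Remarks 1.1 and 4.2]. Deheuvels and Ouadah [7] covered the full range for the uniform processes, but with convergence in probability.

We confirm Viallon's expectation for almost sure convergence, and then address two further questions. The first is how smooth the distribution must be. We find the thresholds for both modes of convergence.

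The second is how the law depends on the set of locations. Deheuvels [5] discovered that, at a single location, quantile increments are almost surely larger than empirical increments when the bandwidth is well below $n^{-1/2}$. The reason is that the sample quantile moves with $n$ and visits many empirical increments. We develop this idea for arbitrary sets, and it becomes our main tool for proving necessity. For the related role of dimension in the fast points of Brownian motion, see Khoshnevisan, Peres and Xiao [9].

### 1.2. Notation and main results

Let $X_1,X_2,\dots$ be iid with quantile function $Q$. Throughout, $Q$ has a continuous positive derivative $q$ on $(0,1)$, and $\ell:=\log q$. With $Q_n$ the empirical quantile function, the normed quantile process is
$$b_n(t):=n^{1/2}(Q_n(t)-Q(t))/q(t).$$
Write $\log_2=\log\log$ and, for small $h>0$,
$$L_h:=\log(1/h),\qquad \phi(h):=\sqrt{2hL_h},\qquad w(h):=\sqrt{hL_h/\log L_h}.$$
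The normalized increment of a function $x$ is
$$\Delta_{t,h}x(s):=\frac{x(t+hs)-x(t)}{\phi(h)},\qquad -1\le s\le1 .$$
For $E\subset(0,1)$ and $e_n:=25n^{-1}\log_2n$, set
$$\Theta_n(h,E):=\{\Delta_{t,h}b_n:\ t\in E,\ h+e_n\le t\le1-h-e_n\}.$$
The trimming is the same as in [14].

Let $\|\cdot\|$ be the sup-norm on $[-1,1]$. Put $|g|_{\mathbb H}^2:=\int_{-1}^1\dot g^2$ if $g$ is absolutely continuous with $g(0)=0$, and $|g|_{\mathbb H}:=\infty$ otherwise. The Strassen ball is $\mathbb S:=\{g:|g|_{\mathbb H}\le1\}$. For sets of functions, let
$$D(A,B):=\sup_{a\in A}\inf_{b\in B}\|a-b\|,\qquad d_{\mathcal H}(A,B):=D(A,B)\vee D(B,A).$$

The bandwidth varies in a non-random interval $H_n=[h_n',h_n'']$ such that

**(H)** $\quad nh_n'/\log n\to\infty\quad$ and $\quad\log(1/h_n'')/\log_2n\to\infty$.

With $\tau(t):=t\wedge(1-t)$, our assumptions on the distribution are

**(Q.1)** $\quad\omega(h):=\sup\{\sqrt{\tau(t)}\,|\ell(u)-\ell(t)|:\ 0<t<1,\ |u-t|\le h\wedge\tfrac12\tau(t)\}=o(w(h))$ as $h\to0$;

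**(Q.2)** $\quad\sup\{|\ell(u)-\ell(t)|:\ 0<t<1,\ |u-t|\le\tfrac12\tau(t)\}<\infty$.

Let $N(E,h)$ be the largest number of points of $E$ with mutual distances at least $h$. For non-empty $E$, define two radii by
$$r(h,E)^2:=\frac{\log N(E,h)}{L_h},\qquad R_n(h,E)^2:=\frac{\log\{N(E,z)\,z/h\}}{L_h},\quad\text{where } z=h\vee n^{-1/2}.$$
The limit of $r(h,E)^2$ as $h\to0$, when it exists, is the box dimension of $E$.

**Theorem 1.1.** *Assume (H) and (Q.1-2), and let $E\subset(0,1)$ be non-empty. Then, almost surely,*
$$\lim_{n\to\infty}\sup_{h\in H_n}D\big(\Theta_n(h,E),\,R_n(h,E)\,\mathbb S\big)=0.\tag{1.1}$$
*If $\liminf_{h\to0}r(h,E)>0$, then also, almost surely,*
$$\lim_{n\to\infty}\sup_{h\in H_n}D\big(r(h,E)\,\mathbb S,\,\Theta_n(h,E)\big)=0.\tag{1.2}$$
*In particular, if $E$ has box dimension one, for instance if it is a non-degenerate interval, then almost surely*
$$\lim_{n\to\infty}\sup_{h\in H_n}d_{\mathcal H}\big(\Theta_n(h,E),\mathbb S\big)=0.\tag{1.3}$$

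**Remark 1.1.** (i) For intervals, (1.3) gives the conclusion of [14, Theorem 1.1]. That theorem assumes that $\ell$ is $C^1$ with $t(1-t)|\ell'(t)|\le\gamma$. This implies (Q.2) and $\omega(h)\le4\gamma\sqrt h$, hence (Q.1). It also assumes, besides (H), monotonicity conditions and a condition (H.4). For $H_n=[n^{-a},n^{-b}]$, (H.4) amounts to $2a<1+b$, whereas (H) allows all $0<b\le a<1$.

(ii) When either ratio in (H) has a finite limit, the law takes a different form even for one bandwidth; see [4], [6].

(iii) Both radii are sharp; see Theorem 3.2.

From now on, $K$ denotes a non-degenerate compact subinterval of $(0,1)$, and
$$\omega_K(h):=\sup\{|\ell(u)-\ell(t)|:\ t,u\in K,\ |u-t|\le h\}.$$
The converse results concern ranges that include small bandwidths:

**(H′)** (H) holds, $\log(1/h_n')/\log n\to1$, and $h_n''\ge n^{-\kappa}$ for some $\kappa\in(1/2,1)$.

**Theorem 1.2.** *Assume (H′).*

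*(i) Statement (1.1) holds almost surely for every non-empty compact $E\subset(0,1)$ if and only if $\omega_K(h)=o(w(h))$ for every $K$.*

*(ii) If $\limsup_{h\to0}\omega_K(h)/w(h)=\infty$, then almost surely*
$$\limsup_{n\to\infty}\sup_{h\in H_n}\sup_{t\in K}\|\Delta_{t,h}b_n\|=\infty .$$

*(iii) Statement (1.3) holds in probability for every $E=K$ if and only if $\omega_K(h)=o(\phi(h))$ for every $K$.*

For almost sure convergence on intervals, this leaves the critical case $\omega_K=O(w)$. There the answer depends on how many locations are rough. Let $E\subset(0,1)$ be non-empty and compact, put $\sigma(t):=\sqrt{t(1-t)}$, and define
$$\psi_{t,h}(s):=\sigma(t)\,\frac{\ell(t+hs)-\ell(t)}{w(h)},\qquad -1\le s\le 1.$$
Let $\Psi$ be the set of uniform limits of sequences $\psi_{t_k,h_k}$ with $t_k\in E$ and $h_k\to0$. For $\psi\in\Psi$, set $E(\psi,\varepsilon,h):=\{t\in E:\|\psi_{t,h}-\psi\|<\varepsilon\}$ and, with $\log0=-\infty$,
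$$d_\varepsilon(\psi):=\limsup_{h\to0}\frac{\log N(E(\psi,\varepsilon,h),\sqrt h)}{\log(1/\sqrt h)},\qquad d(\psi):=\lim_{\varepsilon\downarrow0}d_\varepsilon(\psi)\in[0,1].$$

**Theorem 1.3.** *Assume (H′) with $h_n''=n^{-\kappa}$, and $\omega_K(h)=O(w(h))$ for every $K$. Almost surely, every sequence $\Delta_{t_k,h_k}b_{n_k}$ with $n_k\to\infty$, $h_k\in H_{n_k}$ and $t_k\in E$ has a uniformly convergent subsequence, and the set of all limits so obtained is*
$$\Big\{x\psi+g:\ |x|\le1,\ \psi\in\Psi,\ |g|_{\mathbb H}^2\le\tfrac12(1+d(\psi))\Big\}.\tag{1.4}$$
*For $E=K$, statement (1.3) holds almost surely if and only if*
$$|\psi|_{\mathbb H}+\sqrt{\tfrac12(1+d(\psi))}\le1\quad\text{for all }\psi\in\Psi.\tag{1.5}$$

**Remark 1.2.** The necessity statements concern the interior of $(0,1)$. We do not claim that the behaviour at $0$ and $1$ imposed by (Q.1-2) is necessary. Theorem 1.3 is proved only for bandwidths up to $n^{-\kappa}$ with $\kappa>1/2$.

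Section 2 treats uniform samples and Section 3 gives applications. The proofs are in Section 4, and the classical facts they use are collected in the Appendix.

## 2. The Uniform Case

We may assume that $X_i=Q(U_i)$, where the $U_i$ are iid uniform on $(0,1)$. Let $\mathbb U_n$ be their empirical distribution function and $\mathbb V_n(t):=U_{(\lceil nt\rceil)}$ their empirical quantile function, with $U_{(0)}:=0$. Then $Q_n=Q\circ\mathbb V_n$. Set
$$\alpha_n(t):=n^{1/2}(\mathbb U_n(t)-t),\qquad\beta_n(t):=n^{1/2}(\mathbb V_n(t)-t),$$
$$\Xi_n(h,E):=\{\Delta_{t,h}\beta_n:\ t\in E\cap[h,1-h]\}.$$

We shall need sets of locations that vary with $h$. Put $a_j:=e^{-\sqrt j}$. A *location family* is a non-random family $(E_h)$ of non-empty subsets of $[0,1]$ that is constant on each interval $(a_{j+1},a_j]$.

**Theorem 2.1.** *Under (H), for each location family, almost surely,*
$$\lim_{n\to\infty}\sup_{h\in H_n}D\big(\Xi_n(h,E_h),R_n(h,E_h)\mathbb S\big)=0.\tag{2.1}$$
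*If $\liminf_{h\to0}r(h,E_h)>0$, then also, almost surely,*
$$\lim_{n\to\infty}\sup_{h\in H_n}D\big(r(h,E_h)\mathbb S,\ \Xi_n(h,E_h\cap[2h,1-2h])\big)=0.\tag{2.2}$$

## 3. Some Applications

### 3.1. The k-spacings

The next result should be compared with [14, Theorem 3.1], which requires (H.4).

**Theorem 3.1.** *Under (H), almost surely,*
$$\lim_{n\to\infty}\sup_{h\in H_n}\Big|\frac{\sqrt n}{\phi(h)}\max_{1\le k\le nh}\ \max_{0\le i\le n-k}\Big|U_{(i+k)}-U_{(i)}-\frac kn\Big|-1\Big|=0 .$$

### 3.2. Fractal sets of locations

**Theorem 3.2.** *Suppose that $\omega_K=o(w)$ for every $K$. Let $E\subset(0,1)$ be compact with box dimension $d>0$, and let $\Theta_n:=\Theta_n(n^{-\kappa},E)$, where $0<\kappa<1$. Almost surely,*
$$\{g:\lim_nD(g,\Theta_n)=0\}=\sqrt d\,\mathbb S,\qquad\{g:\liminf_nD(g,\Theta_n)=0\}=\rho\,\mathbb S,$$
*where $\rho^2=d$ if $\kappa\le1/2$, and $\rho^2=1-(1-d)/(2\kappa)$ if $\kappa>1/2$.*

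Thus, for $0<d<1$, the sets $\Theta_n$ converge almost surely if and only if $\kappa\le1/2$.

### 3.3. Two densities of critical smoothness

The following examples show that the order of the modulus does not decide the critical case. Let $z_k:=e^{-k^2}$ and $c\neq0$. Let $\chi\in C^1(\mathbb R)$ be supported in $[0,1]$, with $\int\chi'^2=1$.

**Theorem 3.3.** *Take $H_n$ as in Theorem 1.3 and $E=K=[1/4,3/4]$. In both cases below, $0<\limsup_{h\to0}\omega_K(h)/w(h)<\infty$.*

*(a) If $\ell(t)=c\sum_{k\ge2}w(z_k)\sin(t/z_k)$, then (1.3) fails almost surely, for every $c\ne0$.*

*(b) If $\ell(t)=c\sum_{k\ge2}w(z_k)\chi((t-\frac12)/z_k)$, then (1.3) holds almost surely if and only if $|c|\le2-\sqrt2$.*

In both examples, (1.3) holds in probability by Theorem 1.2(iii).

## 4. Proofs

The constant $C$ may change from line to line. Put $\delta_n:=(n^{-1}\log_2n)^{1/2}$. Almost surely, for large $n$ and all $t\in[0,1]$,
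$$|\mathbb U_n(\mathbb V_n(t))-t|\le1/n,\qquad|\mathbb V_n(t)-t|\le\delta_n ,$$
the second bound by Fact 5.2. We use these bounds freely, as well as the inequality $|g(s)-g(s')|\le|g|_{\mathbb H}|s-s'|^{1/2}$.

Keeping every $\lceil z'/z\rceil$-th point of a $z$-separated set shows that
$$N(E,z')\le N(E,z)\le2(z'/z)N(E,z')\qquad(z\le z').\tag{4.1}$$
Hence $r-o(1)\le R_n\le1+o(1)$ as $h\to0$, and multiplying $n$ or $h$ by a factor in $[1/2,2]$ changes both radii by $o(1)$. These estimates are uniform in $E$ and $n$.

Next, suppose that $[u-h,u+h]\subset[v-h^*,v+h^*]$, with $h^*\to0$ and $h/h^*\to1$. If $f=\Delta_{v,h^*}x$ and $c=(u-v)/h^*$, then $c\to0$ and
$$\Delta_{u,h}x(s)=\frac{\phi(h^*)}{\phi(h)}\{f(c+sh/h^*)-f(c)\}.$$
Therefore, uniformly in $x$ and in $g\in3\mathbb S$,
$$\|\Delta_{u,h}x-g\|\le3\|\Delta_{v,h^*}x-g\|+o(1).\tag{4.2}$$

### 4.1. Proof of Theorem 2.1

Extend $\alpha_n$ to $\mathbb R$ with period one, and let $\mathbb U_n(u):=u+n^{-1/2}\alpha_n(u)$ on $\mathbb R$. Then $\mathbb U_n$ is nondecreasing, and the law of $\Delta_{u,h}\alpha_n$ does not depend on $u$. The first lemma adapts the blocking arguments of [6] and [13].

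**Lemma 4.1.** *Under (H), almost surely, $D(\Delta_{u,h}\alpha_n,R_n(h,E_h)\mathbb S)\to0$ uniformly over $h\in H_n$ and over $u$ within distance $\delta_n$ of $E_h$.*

**Proof.** Fix $\varepsilon\in(0,1)$. Let $n_k:=\lfloor e^{\sqrt k}\rfloor$ and $B_k:=(n_{k-1},n_k]$. Let $J_k$ be the set of $j$ such that $(a_{j+1},a_j]$ meets $H_n$ for some $n\in B_k$. Write $L=L_{a_j}$. By (H), $n_ka_j/L\to\infty$ and $L/\log k\to\infty$, uniformly over $j\in J_k$.

For $j\in J_k$, let $\rho$ be the smallest multiple of $\varepsilon$ that is at least $R_{n_k}(a_j,E_{a_j})$. Let $T_{k,j}$ consist of the multiples of $a_{j-1}-a_j$ lying within $2\delta_{n_k}+a_j$ of $E_{a_j}$. We have $a_{j-1}-a_j\sim a_j/(2L)$. With $z=a_j\vee n_k^{-1/2}$, the set $E_{a_j}$ is covered by $N(E_{a_j},z)$ intervals of radius $z$. Hence
$$\#T_{k,j}\le C\,N(E_{a_j},z)\,z\sqrt{\log_2n_k}\;L/a_j\le CL^2a_j^{-\rho^2}.$$

For $v\in T_{k,j}$, the functions $\Sigma_n:=(n/n_k)^{1/2}\Delta_{v,a_{j-1}}\alpha_n$ are partial sums of iid random functions. Doob's inequality for the martingale $y\mapsto\alpha_m(y)/(1-y)$ gives $\mathbb E\|\Sigma_{n_k}-\Sigma_n\|^2\le C/L$ for $n\le n_k$. Stop at the first $n\in B_k$ with $D(\Sigma_n,\rho\mathbb S)>2\varepsilon$, as in Ottaviani's inequality. With Fact 5.1 we obtain, for large $k$,
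$$\mathbb P\Big(\max_{n\in B_k}D(\Sigma_n,\rho\mathbb S)>2\varepsilon\Big)\le2\,\mathbb P\big(D(\Sigma_{n_k},\rho\mathbb S)>\varepsilon\big)\le a_j^{(\rho+\varepsilon)^2-o(1)}.$$
Since $\sum_ja_j^{\varepsilon^2/4}<\infty$, the sum of these probabilities over $v$ and $j$ is eventually at most
$$\sum_{j\in J_k}a_j^{\varepsilon^2/2}\le C\max_{j\in J_k}a_j^{\varepsilon^2/4}\le k^{-2}.$$
By the Borel–Cantelli lemma, none of these events occurs for large $k$.

Now take $n\in B_k$, $h\in H_n\cap(a_{j+1},a_j]$, and $u$ as in the statement. Some $v\in T_{k,j}$ satisfies $|u-v|\le a_{j-1}-a_j$. Apply (4.2) with $h^*=a_{j-1}$, and use $n/n_k\to1$ and (4.1). This gives $D(\Delta_{u,h}\alpha_n,R_n(h,E_h)\mathbb S)\le7\varepsilon+o(1)$. □

The next representation goes back to [6] for a single bandwidth. In [14], the inversion error is bounded at the scale $h_n''$, which leads to (H.4). We bound it at each scale $h$ separately.

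**Lemma 4.2.** *Under (H), almost surely, $\|\Delta_{t,h}\beta_n+\Delta_{u,h}\alpha_n\|\to0$ uniformly over $h\in H_n$, $t\in[h,1-h]$, and $u\in[0,1]$ with $|\mathbb U_n(u)-t|\le1/n$.*

**Proof.** Apply Lemma 4.1 to $E_h=[0,1]$ and the range $[h_n',2h_n'']$. Uniformly over $h\in H_n$, $u\in[0,1]$ and $s,s'\in[-2,2]$,
$$|\alpha_n(u+hs)-\alpha_n(u+hs')|\le\phi(h)\big(|s-s'|^{1/2}+o(1)\big).\tag{4.3}$$
By (H), $n^{-1/2}\phi(h)=o(h)$ and $n^{-1/2}=o(\phi(h))$ uniformly. Hence $\mathbb U_n(u\pm2h)=t\pm2h(1+o(1))$. By monotonicity, for $|s|\le1$ we can write $\mathbb V_n(t+hs)=u+h\theta(s)$ with $|\theta(s)|\le2$. Applying $\mathbb U_n$ gives
$$\sqrt n\,h(\theta(s)-s)=-\{\alpha_n(u+h\theta(s))-\alpha_n(u)\}+O(n^{-1/2}).$$
By (4.3), the right side is $O(\phi(h))$, so $\theta(s)-s\to0$ uniformly. A second use of (4.3) shows that the right side equals $-\phi(h)(\Delta_{u,h}\alpha_n(s)+o(1))$. The lemma follows because
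$$\beta_n(t+hs)-\beta_n(t)=\sqrt n\,h(\theta(s)-s)-\sqrt n\,h\,\theta(0).\qquad\square$$

Lemmas 4.1 and 4.2, with $u=\mathbb V_n(t)$, prove (2.1), since $\mathbb S=-\mathbb S$.

**Lemma 4.3.** *Assume (H) and fix $c>0$. For each $n$, let $\mathcal P_n$ be a non-random collection of at most $n$ pairs $(h,A)$ with $h\in H_n$, $A\subset[h,1-h]$ and $r(h,A)\ge c$. Then, almost surely,*
$$\max_{(h,A)\in\mathcal P_n}D\big(r(h,A)\mathbb S,\Xi_n(h,A)\big)\to0 .$$

**Proof.** Let $S_i$ be the partial sums of iid standard exponential variables. Put $Z_n(t):=n^{-1/2}(S_{\lceil nt\rceil}-nt)$ and $c_n:=n/S_{n+1}$. For each $n$, the process $\beta_n$ has the law of $t\mapsto c_nZ_n(t)+\sqrt n(c_n-1)t$. Outside an event of probability $O(n^{-2})$, we have $|c_n-1|\le C\sqrt{n^{-1}\log n}$. For this version of $\beta_n$, we then have
$$\|\Delta_{t,h}\beta_n-c_n\Delta_{t,h}Z_n\|\le C\sqrt{h_n''\log n}\to0.\tag{4.4}$$

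Fix $\varepsilon\in(0,c)$. For each multiple $\rho\in[0,2]$ of $\varepsilon$, fix a finite $\varepsilon$-net of $\rho\mathbb S$ contained in $\rho\mathbb S$. Given $(h,A)$, write $r=r(h,A)$ and choose such a $\rho$ in $(r-2\varepsilon,r-\varepsilon]$.

The set $A$ contains at least $h^{-r^2}/2$ points with mutual distances at least $2h$. The corresponding functions $\Delta_{t,h}Z_n$ are independent. For $g$ in the net, Fact 5.1 shows that the probability that none of them is within $\varepsilon$ of $g$ is at most
$$\exp\big(-\tfrac12h^{-r^2+\rho^2+\varepsilon^2/2}\big)\le\exp\big(-\tfrac12h^{-\varepsilon^2/2}\big)\le n^{-3}$$
for large $n$, by (H). Sum over the nets and over $\mathcal P_n$, use (4.4), and apply the Borel–Cantelli lemma. □

To prove (2.2), apply Lemma 4.3, on the range $[h_n',2h_n'']$, to the pairs $(a_j,E_{a_j}\cap[2a_j,1-2a_j])$ for which $(a_{j+1},a_j]$ meets $H_n$. There are $O(\log^2n)$ such pairs, and the trimming lowers $N(E_{a_j},a_j)$ by at most 4. Then pass from $a_j$ to $h\in(a_{j+1},a_j]$ by (4.1) and (4.2). □

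### 4.2. Proof of Theorem 1.1

Since $e_n\le h_n'$ eventually, (1.1) and (1.2) follow from Theorem 2.1 and the next lemma. They imply (1.3), because $r\to1$ forces $R_n\to1$.

**Lemma 4.4.** *Under (H) and (Q.1-2), almost surely, $\|\Delta_{t,h}(b_n-\beta_n)\|\to0$ uniformly over $h\in H_n$ and $t\in[h+e_n,1-h-e_n]$.*

**Proof.** Put $\mu:=\log_2n$ and $y_n(t):=\mathbb V_n(t)-t$. Then
$$\Gamma_n(t):=b_n(t)-\beta_n(t)=\sqrt n\,G(t,y_n(t)),\qquad G(t,y):=\int_0^y\Big(\frac{q(t+v)}{q(t)}-1\Big)dv.$$
By Fact 5.3, eventually, for all $t\in[e_n,1-e_n]$,
$$|y_n(t)|\le\nu(t):=4.5\sqrt{\tau(t)\mu/n}\le0.9\,\tau(t).$$
Also $1/n\le\nu(t)\le4\delta_n$. On this range $\log L_z\sim\mu$, so (Q.1) gives
$$\sqrt\mu\,\omega(z)=o(\phi(z))\quad\text{uniformly over }1/n\le z\le4\delta_n.\tag{4.5}$$

Suppose that $\tau(v)\wedge\tau(v')\ge a/20$ and $|v-v'|\le z\le a$. Cut the segment from $v$ to $v'$ into 40 equal parts, and apply (Q.2) and the definition of $\omega$ to each part. This gives
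$$q(v)/q(v')\le C,\qquad|q(v)/q(v')-1|\le C\omega(z)/\sqrt a.\tag{4.6}$$

It suffices to show that $\Gamma_n(u)-\Gamma_n(t)=o(\phi(h))$, uniformly over $h\in H_n$ and $t,u\in[e_n,1-e_n]$ with $|u-t|\le h$. By (2.1), $\beta_n(u)-\beta_n(t)=O(\phi(h))$ for such pairs. By symmetry, assume $\tau(u)\le\tau(t)=:\tau$, and write $\nu=\nu(t)\ge\nu(u)$.

*Case $\nu\le2h$.* For $v\in\{t,u\}$, (4.6) with $a=\tau(v)$ and (4.5) yield
$$|\Gamma_n(v)|\le C\sqrt n\,\nu(v)\,\omega(\nu(v))/\sqrt{\tau(v)}\le C\sqrt\mu\,\omega(\nu)=o(\phi(h)).$$

*Case $\nu>2h$.* Write
$$\Gamma_n(u)-\Gamma_n(t)=\sqrt n\{G(u,y_n(u))-G(t,y_n(u))\}+\sqrt n\{G(t,y_n(u))-G(t,y_n(t))\}.\tag{4.7}$$
Now $h<0.45\tau$, so $\tau(u)\ge0.55\tau$. For $|y|\le\nu(u)$, both $\tau(u+y)$ and $\tau(t+y)$ are at least $\tau/20$. By (4.6),
$$\Big|\frac{q(u+y)}{q(u)}-\frac{q(t+y)}{q(t)}\Big|=\frac{q(t+y)}{q(t)}\Big|\frac{q(u+y)}{q(t+y)}\frac{q(t)}{q(u)}-1\Big|\le\frac{C\omega(h)}{\sqrt\tau}.$$
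The first term of (4.7) is therefore bounded by $C\sqrt\mu\,\omega(h)$, which is $o(\phi(h))$ by (4.5).

The second term is bounded by $C\tau^{-1/2}\omega(\nu)|\beta_n(u)-\beta_n(t)|$. Since $\mu\tau=n\nu^2/4.5^2$ and $\nu>h_n'$, (4.5) gives
$$\frac{\omega(\nu)^2}{\tau}=o\Big(\frac{\nu\log n}{\mu\tau}\Big)=o\Big(\frac{\log n}{n\nu}\Big)=o(1).$$
So this term is $o(\phi(h))$ as well. □

**Remark 4.1.** If we only assume (H) and $\omega_K=o(w)$ for all $K$, then Lemma 4.4 and Theorem 1.1 remain valid on each compact $E\subset(0,1)$. Indeed, choose $K$ containing $E$ in its interior, and extend $\ell|_K$ continuously by constants. The extension satisfies (Q.1-2), and $b_n$ is eventually unchanged in a neighbourhood of $E$.

### 4.3. Proof of Theorem 1.3

For an integer $m$, put $\lambda:=\log m$, $m':=m+\lfloor m\lambda^{-3}\rfloor$, and $Y_n:=\sqrt n\,\alpha_n-\sqrt m\,\alpha_m$ for $m\le n\le m'$. We first note that, almost surely as $m\to\infty$,
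$$\beta_n(t)=-\alpha_m(t')+o(1)\quad\text{uniformly over }m\le n\le m',\ |t-t'|\le\lambda^{-4}.\tag{4.8}$$
Indeed, $\beta_n(t)=-\alpha_n(\mathbb V_n(t))+O(n^{-1/2})$. Fact 5.4 gives $\alpha_n(\mathbb V_n(t))-\alpha_n(t')=O(\lambda^{-3/2})$ and $m^{-1/2}Y_n(t')=O(\lambda^{-1})$. Finally, $(\sqrt{m/n}-1)\alpha_m(t')=o(1)$ by Fact 5.2.

The next lemma is the key step. Between the sample sizes $m$ and $m'$, the local increments of the empirical process hardly change, while the sample quantiles travel a distance $m^{-1/2+o(1)}$ across them.

**Lemma 4.5.** *Fix $K$ and $\eta>0$. For $m$ in an infinite set of integers, let $h=h(m)\in[m^{-1+\eta},m^{-1/2-\eta}]$ and $\emptyset\ne A=A(m)\subset K$ be non-random. Then, almost surely,*
$$D\Big(R_m(h,A)\,\mathbb S,\ \bigcup_{m\le n\le m'}\Xi_n(h,A)\Big)\to0 .$$

**Proof.** By the pigeonhole principle, we may replace $A$ by its intersection with a suitable interval of length $\lambda^{-4}$. This changes $R_m(h,A)$ by $o(1)$. Fix $t_m\in A$ and put $y:=m^{-1/2}\lambda^{-3}$.

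*Step 1: the empirical distribution function moves.* The range $(m,m']$ contains at least $\lambda^2/2$ disjoint blocks of length $\lfloor m\lambda^{-5}\rfloor$. By the Berry–Esseen theorem, the increment of $n\mapsto Y_n(t_m)$ over a block exceeds $2\sqrt m\lambda^{-5/2}$ in absolute value with probability at least some $c_K>0$. These increments are independent, and $\sum_m(1-c_K)^{\lambda^2/2}<\infty$. So, almost surely for large $m$, some $n^*\in(m,m']$ satisfies $|Y_{n^*}(t_m)|\ge\sqrt m\lambda^{-5/2}$.

For $|u-t_m|\le2\lambda^{-4}$, Facts 5.2 and 5.4 give
$$\mathbb U_{n^*}(u)-\mathbb U_m(u)=\frac{Y_{n^*}(u)}{n^*}-\frac{n^*-m}{n^*\sqrt m}\,\alpha_m(u)=\frac{Y_{n^*}(t_m)}{n^*}+O\big(y\sqrt{\log\lambda}\big).$$
Hence, if $\varsigma$ is the sign of $Y_{n^*}(t_m)$, then for large $m$
$$\varsigma\{\mathbb U_{n^*}(u)-\mathbb U_m(u)\}\ge3y\quad\text{whenever }|u-t_m|\le2\lambda^{-4}.\tag{4.9}$$

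*Step 2: the required increment is present at size $m$.* Consider the two non-random sets $A^\pm:=\{t\mp z:t\in A,\ y\le z\le2y\}$. Since $y+h<m^{-1/2}$, we have $N(A^\pm,h)\ge N(A,m^{-1/2})\,y/h$. Thus $r(h,A^\pm)\ge R_m(h,A)-o(1)$, and these radii are bounded away from zero.

Apply Lemma 4.3 to both sets. Uniformly over $g\in R_m(h,A)\mathbb S$, we find $t\in A$ and $z\in[y,2y]$ such that $t':=t-\varsigma z$ satisfies $\|\Delta_{t',h}\beta_m-g\|=o(1)$.

*Step 3: the quantile of order $t$ visits that increment.* Let $u:=\mathbb V_m(t')$. Then $|u-t_m|\le2\lambda^{-4}$ and $|\mathbb U_m(u)-t'|\le1/m<y$. By (4.9),
$$\varsigma(\mathbb U_m(u)-t)<0<\varsigma(\mathbb U_{n^*}(u)-t).$$
As $|\mathbb U_n(u)-\mathbb U_{n-1}(u)|\le1/n$, some $n\in(m,n^*]$ satisfies $|\mathbb U_n(u)-t|\le1/n$. Fact 5.4 gives $m^{-1/2}\|\Delta_{u,h}Y_n\|=o(1)$. Using Lemma 4.2 twice, with the range $[n^{-1+\eta},n^{-1/2}]$, we conclude that
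$$\Delta_{t,h}\beta_n=-\Delta_{u,h}\alpha_n+o(1)=-\Delta_{u,h}\alpha_m+o(1)=\Delta_{t',h}\beta_m+o(1)=g+o(1).\qquad\square$$

Given a non-random sequence $h_k\to0$ and $\eta>0$, let $\mathcal M_k$ be the set of integers in $[h_k^{-1-\eta},h_k^{-1-2\eta}]$. Under (H′), we always take $\eta$ so small that $(1+2\eta)\kappa<1$. Then, for large $k$, we have $h_n'\le h_k\le n^{-\kappa}$ whenever $m\in\mathcal M_k$ and $m\le n\le m'$.

**Lemma 4.6.** *Let $t_k\in K$ be non-random, $|x|<1$ and $\varepsilon>0$. Almost surely, for infinitely many $k$, some $m\in\mathcal M_k$ satisfies*
$$\Big|\frac{\alpha_m(t_k)}{\sigma(t_k)\sqrt{2\log_2m}}-x\Big|<\varepsilon .$$

**Proof.** Write $L=L_{h_k}$ and $J=\lfloor\eta L/(2\log L)\rfloor$. For large $k$, the integers $m_j:=\lceil h_k^{-1-\eta}\rceil\lceil L\rceil^j$, $0\le j\le J$, belong to $\mathcal M_k$, and $\log_2m_j\sim\log L$. The variables
$$\xi_j:=\alpha_{m_j}(t_k)-\lceil L\rceil^{-1/2}\alpha_{m_{j-1}}(t_k),\qquad1\le j\le J,$$
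are independent, with variance $\sigma(t_k)^2(1-1/\lceil L\rceil)$. The Berry–Esseen theorem, whose error here is $O(h_k^{1/2})$, gives
$$\mathbb P\Big(\Big|\frac{\xi_j}{\sigma(t_k)\sqrt{2\log L}}-x\Big|<\frac\varepsilon2\Big)\ge L^{-x^2-o(1)}.$$
Since $JL^{-x^2-o(1)}\to\infty$, at least one of these events occurs with probability tending to one. Almost surely, this happens for infinitely many $k$. Finally, $\max_j|\xi_j-\alpha_{m_j}(t_k)|\to0$ almost surely by Fact 5.2. □

**Lemma 4.7.** *Fix $K$ and $\kappa>1/2$. Almost surely, uniformly over $|u-t|\le h\le n^{-\kappa}$ such that $t,u,\mathbb V_n(t),\mathbb V_n(u)\in K$,*
$$b_n(u)-b_n(t)=(1+o(1))\{\beta_n(u)-\beta_n(t)\}-(1+o(1))\beta_n(t)\{\ell(u)-\ell(t)\}+o\Big(\phi(h)\frac{\omega_K(2\delta_n)}{\phi(2\delta_n)}\Big).$$

**Proof.** By the mean value theorem, there are $\xi$ between $\mathbb V_n(t)$ and $\mathbb V_n(u)$, and $\xi'$ between $t$ and $u$, such that
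$$b_n(u)-b_n(t)=\frac{q(\xi)}{q(u)}\{\beta_n(u)-\beta_n(t)\}+b_n(t)\Big(\frac{q(t)}{q(u)}-1\Big)+\sqrt n\,(u-t)\frac{q(\xi)-q(\xi')}{q(u)}.$$
Uniform continuity of $\ell$ on $K$ gives $b_n(t)=(1+o(1))\beta_n(t)$, and hence the stated form of the first two terms. Since $|\xi-\xi'|\le2\delta_n$, the last term is $O(\sqrt n\,h\,\omega_K(2\delta_n))$. It remains to note that $\sqrt n\,h\,\phi(2\delta_n)/\phi(h)\le n^{1/4-\kappa/2}\log n\to0$. □

We now assume the hypotheses of Theorem 1.3. The function $w(z)z^{-1/3}$ increases on $(0,e^{-3}]$. Hence $|\psi_{t,h}(s)-\psi_{t,h}(s')|\le C|s-s'|^{1/3}$ for $t\in E$ and small $h$. It follows that these functions form a relatively compact family, that $\Psi$ is compact, and that
$$\sup_{t\in E}\ \sup_{a_{j+1}<h\le a_j}\|\psi_{t,h}-\psi_{t,a_j}\|\to0\qquad(j\to\infty).\tag{4.10}$$

Put $x_n(t):=-\beta_n(t)/(\sigma(t)\sqrt{2\log_2n})$. By (4.8) and Fact 5.2, $\limsup_n\sup_{t\in E}|x_n(t)|\le1$ almost surely. Apply (2.1) and Lemma 4.7, with $K$ containing $E$ in its interior. Since $\log L_h\sim\log_2n$ on $H_n$, we get, almost surely,
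$$\Delta_{t,h}b_n=\Delta_{t,h}\beta_n+x_n(t)\psi_{t,h}+o(1)\quad\text{uniformly over }h\in H_n,\ t\in E.\tag{4.11}$$

*Every limit belongs to (1.4).* By (4.11) and (2.1), any sequence as in the theorem has a subsequence along which $x_{n_k}(t_k)\to x\in[-1,1]$, $\psi_{t_k,h_k}\to\psi\in\Psi$ and $\Delta_{t_k,h_k}\beta_{n_k}\to g$. It remains to bound $|g|_{\mathbb H}$.

For $\psi'$ in a countable dense subset of $\Psi$ and rational $\varepsilon>0$, define a location family by $E_h:=E(\psi',2\varepsilon,a_j)$ for $h\in(a_{j+1},a_j]$, replacing empty sets by $\{1/2\}$. Almost surely, (2.1) holds for all these families at once. For $h\in H_n$ and large $n$, we have $h\le n^{-1/2}\le\sqrt h$. So (4.1) yields
$$R_n(h,E_h)^2\le\frac{\log\{2N(E_h,\sqrt h)/\sqrt h\}}{L_h}\le\frac{1+d_{2\varepsilon}(\psi')}2+o(1).$$
Choose $\psi'$ with $\|\psi'-\psi\|<\varepsilon$. By (4.10), $t_k\in E_{h_k}$ eventually. Also $d_{2\varepsilon}(\psi')\le d_{3\varepsilon}(\psi)$. Thus $|g|_{\mathbb H}^2\le(1+d_{3\varepsilon}(\psi))/2$, and we let $\varepsilon\to0$.

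*Every element of (1.4) is a limit.* The set of limits is closed and (1.4) is separable. It therefore suffices to treat a fixed triple with $\psi\in\Psi$, $|x|<1$ and $|g|^2_{\mathbb H}<(1+d(\psi))/2-\eta$, where $\eta>0$ is small.

Fix $\varepsilon>0$. By the definition of $d(\psi)$ and the pigeonhole principle, there are $h_k\to0$ and non-empty sets $A_k\subset E(\psi,\varepsilon,h_k)$ such that
$$\operatorname{diam}A_k\le(2L_{h_k})^{-4},\qquad N(A_k,\sqrt{h_k})\ge h_k^{-d(\psi)/2+o(1)}.$$
After passing to a subsequence, the sets $\mathcal M_k$ are disjoint. For $m\in\mathcal M_k$, we have $h_k^{1/2+\eta}\le m^{-1/2}\le h_k^{1/2}$, so
$$R_m(h_k,A_k)^2\ge\tfrac12(1+d(\psi))-\eta-o(1).$$
By Lemma 4.5, for all large $k$ and *every* $m\in\mathcal M_k$, there are $n\in[m,m']$ and $t\in A_k$ with $\|\Delta_{t,h_k}\beta_n-g\|<\varepsilon$.

Fix points $t_k\in A_k$ and choose $m$ as in Lemma 4.6, which is possible for infinitely many $k$. Since $|t-t_k|\le(\log m)^{-4}$, (4.8) gives $|x_n(t)-x|<2\varepsilon$ for large $k$. By (4.11), $\|\Delta_{t,h_k}b_n-x\psi-g\|\le C\varepsilon$. As $\varepsilon$ is arbitrary, this proves (1.4).

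*The criterion.* Let $E=K$. The set (1.4) is contained in $\mathbb S$ exactly when (1.5) holds. So (1.5) is equivalent to $\sup_{h\in H_n}D(\Theta_n(h,K),\mathbb S)\to0$ almost surely. It remains to deduce from (1.5) that $\sup_{h\in H_n}D(\mathbb S,\Theta_n(h,K))\to0$.

Fix $\varepsilon>0$. By (1.5), $d(\psi)<1$ for every non-zero $\psi\in\Psi$. Cover the compact set $\{\psi\in\Psi:\|\psi\|\ge\varepsilon\}$ by finitely many open balls, with centres $\psi_i$ and radii $\varepsilon_i$ such that $d_{\varepsilon_i}(\psi_i)<1$. For small $h$, relative compactness gives
$$\{t\in K:\|\psi_{t,h}\|\ge\varepsilon\}\subset\bigcup_iE(\psi_i,\varepsilon_i,h).$$
The right side has Lebesgue measure at most $\sum_i2\sqrt h\,N(E(\psi_i,\varepsilon_i,h),\sqrt h)$, which tends to zero.

Hence the location family given, for large $j$ and $h\in(a_{j+1},a_j]$, by $E_h:=\{t\in K:\|\psi_{t,a_j}\|<\varepsilon\}$ satisfies $r(h,E_h)\to1$. By (2.2), (4.10) and (4.11),
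$$\limsup_n\sup_{h\in H_n}D(\mathbb S,\Theta_n(h,K))\le\varepsilon\quad\text{almost surely.}\qquad\square$$

### 4.4. Proof of Theorem 1.2

*Part (ii) and necessity in (iii).* Let $\varpi=w$ for (ii) and $\varpi=\phi$ for (iii). Put $B(h):=\omega_K(h)/\varpi(h)$ on $(0,e^{-3}]$, and suppose that $B^*:=\limsup_{h\to0}B(h)>0$. There is a sequence $h_k\to0$ such that
$$B(h_k)\to B^*,\qquad B(z)\le CB(h_k)\quad\text{for }h_k\le z\le e^{-3}.$$
This is clear if $B^*<\infty$. Otherwise, let $h_k$ maximize $B$ on $[1/k,e^{-3}]$.

Choose $t_k,u_k\in K$ with $|u_k-t_k|\le h_k$ and $|\ell(u_k)-\ell(t_k)|=\omega_K(h_k)$. After passing to a subsequence, all $t_k$ lie in the same half of $K$. We treat the left half; for the right half, replace $\beta_m(t_k)$ by $-\beta_m(t_k)$ below.

Let $k$ be large, $m\in\mathcal M_k$ and $\beta_m(t_k)\ge1$. By (2.1), $|\beta_m(u_k)-\beta_m(t_k)|\le2\phi(h_k)$, so $|\mathbb V_m(u_k)-\mathbb V_m(t_k)|\le2h_k<m^{-1/2}$. Since $m^{-1/2}\le\mathbb V_m(t_k)-t_k\le\delta_m$, both sample quantiles lie in $K$. Also $\omega_K(2\delta_m)\le CB(h_k)\phi(2\delta_m)$. Lemma 4.7 now gives
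$$\|\Delta_{t_k,h_k}b_m\|\ge B(h_k)\Big(\frac{\beta_m(t_k)\,\varpi(h_k)}{2\phi(h_k)}-o(1)\Big)-3.\tag{4.12}$$

In (ii), $B(h_k)\to\infty$ and $\varpi(h_k)/\phi(h_k)=(2\log L_{h_k})^{-1/2}$. Apply Lemma 4.6 with $x=-1/2$, together with (4.8). For some $c>0$, almost surely for infinitely many $k$, there is $m\in\mathcal M_k$ with $\beta_m(t_k)\ge c\sqrt{\log L_{h_k}}$. Then (4.12) proves (ii).

In (iii), take $m=\min\mathcal M_k$. By (4.8) and the central limit theorem, $\liminf_k\mathbb P(\beta_m(t_k)\ge M)>0$ for every $M$. For $M$ large, (4.12) shows that $\liminf_k\mathbb P(\|\Delta_{t_k,h_k}b_m\|\ge2)>0$. So (1.3) fails in probability.

*Sufficiency in (iii).* Let $K'$ contain $K$ in its interior. For large $n$, $t\in K$ and $|u-t|\le h\in H_n$, the identity (4.7) gives
$$|\Gamma_n(u)-\Gamma_n(t)|\le C\,\omega_{K'}(h)\sup_{[0,1]}|\beta_n|+C\,\omega_{K'}(\delta_n)\,|\beta_n(u)-\beta_n(t)|.$$
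Since $\sup|\beta_n|=O_{\mathbb P}(1)$, the right side is $o_{\mathbb P}(\phi(h))$ uniformly. Now apply Theorem 2.1.

*Part (i).* Sufficiency is Remark 4.1. Conversely, suppose that (1.1) holds for all compact $E$. By (ii), $\omega_K=O(w)$ for all $K$.

Suppose that $\omega_K\ne o(w)$ for some $K$. By relative compactness, there are $t_k\in K$, $t_\infty\in K$ and $h_k\to0$ such that $\psi_{t_k,h_k}\to\psi\ne0$ and $|t_k-t_\infty|\le2^{-k}$. The compact set $E:=\{t_k:1\le k\le\infty\}$ satisfies $N(E,z)=O(\log(1/z))$. Since $h\ge1/n$ on $H_n$, it follows that $R_n(h,E)^2\le1/2+o(1)$ uniformly.

By (1.1), all limits of increments located in $E$ then belong to $2^{-1/2}\mathbb S$. By Theorem 1.3, applied to the range $[h_n',n^{-\kappa}]$, they include $\psi+2^{-1/2}\mathbb S$. This is impossible, because a non-empty bounded set cannot contain a non-zero translate of itself. □

### 4.5. Proofs of Theorems 3.1, 3.2 and 3.3

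**Proof of Theorem 3.1.** We have $\beta_n(i/n)=\sqrt n(U_{(i)}-i/n)$ and $|\beta_n(t)-\beta_n(\lceil nt\rceil/n)|\le n^{-1/2}$. Any two points of $[0,1]$ at distance at most $h$ can be written $t+hs$ and $t+hs'$, with $t\in[h,1-h]$, $s,s'\in[-1,1]$ and $|s-s'|\le1$. So (2.1) gives the upper bound.

For $0<c<1$, apply (2.2) to $g(s)=c^{-1/2}\min(s^+,c)\in\mathbb S$. The increment from $s=0$ to $s=c$ involves at most $cnh+1\le nh$ spacings, and gives the lower bound $\sqrt c-o(1)$. Let $c\uparrow1$. □

**Proof of Theorem 3.2.** By Remark 4.1, we may replace $b_n$ by $\beta_n$. With $h=n^{-\kappa}$, we have $r(h,E)\to\sqrt d$ and $R_n(h,E)\to\rho$. By Theorem 2.1, both sets in the statement lie between $\sqrt d\,\mathbb S$ and $\rho\mathbb S$. This settles the case $\kappa\le1/2$.

Let $\kappa>1/2$. Lemma 4.5 with $h(m)=m^{-\kappa}$ and $A=E$, followed by (4.2) to pass from $m^{-\kappa}$ to $n^{-\kappa}$, shows that the second set is $\rho\mathbb S$.

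For the first set, cover $E$ by $h^{-d-o(1)}$ intervals of radius $h/L_h$ centred in $E$. Apply Fact 5.1 to $Z_n$ at their centres, with bandwidth $h+h/L_h$. A union bound, (4.2) and (4.4) give $D(\Theta_n,\sqrt d\,\mathbb S)\to0$ in probability, hence almost surely along a subsequence. So the first set is $\sqrt d\,\mathbb S$. □

**Proof of Theorem 3.3.** On $(0,e^{-3}]$, $w(z)z^{-1/3}$ increases and $w(z)z^{-1/2}$ decreases. The $k$-th term of either series therefore has modulus of continuity at most
$$Cw(z_k)\min(1,h/z_k)\le Cw(h)\min(z_k/h,\,h/z_k)^{1/3}.$$
Summing over $k$ shows that $\ell$ has modulus $O(w)$. Moreover, the terms with $z_k/h\notin[1/M,M]$ contribute $O(M^{-1/3})$ to $\psi_{t,h}$. For fixed $M$ and small $h$, at most one term remains.

(a) Take $h=z_k$, and $t\in2\pi z_k\mathbb Z$ in a small fixed neighbourhood of $1/2$. Then $\psi_{t,h}$ is close to $\psi:=(c/2)\sin$. These points have spacing $o(\sqrt h)$, so $\psi\in\Psi$ and $d(\psi)=1$. Thus (1.5) fails, and the set (1.4) is not contained in $\mathbb S$.

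(b) The non-zero elements of $\Psi$ are the non-zero functions of the form
$$\psi(s)=\tfrac c2\,\theta^{-1/2}\{\chi(v+\theta s)-\chi(v)\},\qquad\theta>0,\ v\in\mathbb R.$$
They satisfy $|\psi|_{\mathbb H}\le|c|/2$, with equality for $v=0$ and $\theta=1$. If $\varepsilon<\|\psi\|$, then $E(\psi,\varepsilon,h)$ lies within $O(h)$ of $1/2$, so $d(\psi)=0$. Condition (1.5) thus reads $|c|/2+2^{-1/2}\le1$.

In both cases $\Psi\ne\{0\}$, so $\omega_K\neq o(w)$. □

## 5. Appendix

### 5.1. Useful facts

**Fact 5.1.** *Let $Z_n$ be as in the proof of Lemma 4.3. Fix $\varepsilon>0$, $\rho\ge0$ and $g$ with $|g|_{\mathbb H}<\infty$. As $h\to0$ and $nh/L_h\to\infty$, uniformly over $t\in[h,1-h]$,*
$$\mathbb P\big(D(\Delta_{t,h}Z_n,\rho\mathbb S)\ge\varepsilon\big)\le h^{(\rho+\varepsilon)^2-o(1)},\qquad\mathbb P\big(\|\Delta_{t,h}Z_n-g\|<\varepsilon\big)\ge h^{|g|_{\mathbb H}^2+o(1)}.$$
*The first bound also holds for the periodic extension of $\alpha_n$, at every $t$.*

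These are standard moderate deviation bounds (compare [6]), and we recall their derivation. Put $k=nh$. By the Komlós–Major–Tusnády theorem [10], the increments of $y\mapsto S_{\lceil y\rceil}-y$ on a window of length $2k$ can be coupled with those of a Wiener process so that the uniform error exceeds $C\log k+x$ with probability at most $Ce^{-x/C}$. Take $x=\varepsilon'\sqrt{kL_h}$. This probability is then smaller than any power of $h$, and $\log k=o(x)$.

By Schilder's theorem [11], if $W$ is a two-sided Wiener process, then $W/\sqrt{2L}$ satisfies the large deviation principle in $C[-1,1]$ with speed $L$ and rate $|\cdot|_{\mathbb H}^2$. Both bounds follow on letting $\varepsilon'\to0$, since $D(f,\rho\mathbb S)\ge\varepsilon$ implies $|f|_{\mathbb H}\ge\rho+\varepsilon$.

The same argument applies to the centred Poisson process. On an interval of length $p\le1/2$, the law of the sample points has, with respect to that of a Poisson process of intensity $n$, a density bounded by
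$$\sup_j\frac{\mathbb P(\mathrm{Poisson}(n(1-p))=j)}{\mathbb P(\mathrm{Poisson}(n)=n)}\le C.$$
This transfers the upper bound to $\alpha_n$.

**Fact 5.2** (Finkelstein [8]). *Almost surely, $\alpha_n/\sqrt{2\log_2n}$ is relatively compact in the sup-norm on $[0,1]$, and each limit $f$ satisfies $f(0)=f(1)=0$ and $\int_0^1\dot f^2\le1$, hence $|f|\le\sigma\le1/2$. In particular, $\sup|\beta_n|=\sup|\alpha_n|\le\sqrt{\log_2n}$ for large $n$.*

**Fact 5.3** (Csörgő and Révész [3]). *Almost surely,*
$$\limsup_{n\to\infty}\sup_{e_n\le t\le1-e_n}\frac{|\beta_n(t)|}{\sqrt{t(1-t)\log_2n}}\le4 .$$

**Fact 5.4.** *There is a constant $C$ such that, almost surely, for all large $m$, all $0\le i<j\le2m$ and all intervals $I\subset[0,1]$,*
$$\Big|\sum_{i<l\le j}\big(\mathbf 1_I(U_l)-|I|\big)\Big|\le C\Big(\sqrt{(j-i)|I|\log m}+\log m\Big).$$

For endpoints in $m^{-1}\mathbb Z$, this follows from Bernstein's inequality, a union bound over $O(m^4)$ cases and the Borel–Cantelli lemma. Other intervals are handled by inner and outer approximation.
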